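# Parity Determines the Warm Start Threshold of Langevin Dynamics for Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Schramm showed that spherical Langevin dynamics solves order-$k$ tensor PCA at the algorithmic threshold when it is restarted from an ergodic statistic of its own trajectory. From an arbitrary warm start, which may depend on the noise, their analysis needs correlation of order $\lambda^{-1/(k-1)}$, where $\lambda$ is the signal-to-noise ratio. Without the noise tensor, order $\lambda^{-1/(k-2)}$ suffices. We show that the true requirement depends on the parity of $k$. For even $k$ it is $\lambda^{-1/(k-2)}$ up to logarithms, at every temperature, and recovery holds even against adversarial noise. For odd $k$ the scale $\lambda^{-1/(k-1)}$ cannot be improved, and we find the sharp constant. We also determine how large a perturbation the Das–Schramm warm start tolerates. At low temperature, recovery from every initial state in polynomial time sets in at $\lambda=N^{(k-2)/2+o(1)}$ for even $k$, but only at $\lambda=N^{k-1+o(1)}$ for odd $k$.

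## 1 Introduction

In spherical tensor principal component analysis [RM14], one observes
$$Y=\lambda\sqrt N\,u^{\otimes k}+G,$$
where $k\ge3$ is fixed, $u\in\mathbb R^N$ is an unknown unit vector, and $G$ is obtained by symmetrizing a tensor of independent standard Gaussians. On the sphere $\mathcal S_N$ of radius $\sqrt N$, maximum likelihood amounts to maximizing
$$H(x)=N^{-\frac{k-1}2}\langle Y,x^{\otimes k}\rangle=N\lambda\,m(x)^k+H_0(x),\qquad m(x)=\frac{\langle u,x\rangle}{\sqrt N}.$$
The *correlation* of $x$ is $m(x)$ for odd $k$ and $|m(x)|$ for even $k$. Langevin dynamics at inverse temperature $\beta$ is the diffusion $X_t$ on $\mathcal S_N$ with generator $\mathcal L=\frac12\Delta+\beta\langle\nabla H,\nabla\,\cdot\,\rangle$.

Spectral methods recover $u$ above $\lambda_{\rm ALG}=N^{(k-2)/4}$ [RM14, HSS15]. Ben Arous, Gheissari and Jagannath [BGJ20] proved that Langevin dynamics does so above $N^{(k-2)/2+\varepsilon}$, provided the initial state satisfies a regularity condition relative to the disorder $H_0$. Averaging closes this gap, as Wei, Damian and Lee [WDL26] showed using fresh samples and Das and Schramm [DS26a, DS26b] showed using one tensor. Khoury [Kho26] has since shortened the averaging phase and proved the resulting time optimal for $k=3$.

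We study the phase that follows the restart. It involves two scales,
$$\delta=\lambda^{-\frac1{k-2}}\quad\ll\quad r=\lambda^{-\frac1{k-1}}.$$
Above correlation $\delta$ the signal beats the entropy of the sphere. Above the *critical correlation* $r$ it also beats the largest force the disorder can exert, so every start succeeds [DS26b, §6.1].

For odd $k$, the warm start of [DS26b] approximates $\widehat u_H\in\mathcal S_N$, the normalized average of $\nabla H$ over the sphere. Its correlation lies between the two scales when
$$\lambda_{\rm ALG}\lesssim\lambda\ll\lambda_{\rm ALG}N^{\frac1{4k}}.\tag{1}$$
In this window, Das and Schramm use a change of measure that exploits how $\widehat u_H$ depends on the disorder. One might suspect that this is avoidable. Landscape computations [BMMN19, RBBC19] point to $\delta$ as the relevant scale, and the trapping results of [BGJ20, Kho26] concern starts below it. This raises the following question.

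> *How warm must a start be, if nothing is known about it except its correlation?*

| | Even $k$ | Odd $k$ |
|---|---|---|
| Correlation above which every start recovers in constant time | $\widetilde\Theta(\delta)$ | $\Theta(r)$, with sharp constant |
| Logarithm of the worst-case recovery time, at low temperature | $\widetilde\Theta(N\delta^2)$ | $\Theta(Nr)$ |
| Signal strength at which that time becomes polynomial | $N^{(k-2)/2+o(1)}$ | $N^{k-1+o(1)}$ |

*Table 1. Our thresholds. The first two rows apply below the signal strengths in the third.*

### 1.1 Our Results

For even $k$, the guarantee of [DS26b] improves by a polynomial factor.

**Theorem 1.1 (Informal).** *Let $k$ be even and $\beta>0$. Every start of correlation at least $C(\log^4N/\lambda)^{1/(k-2)}$ leads to strong recovery in constant time. If $\lambda\ge N^{(k-2)/2}\log^4N$, every start whatsoever does so in constant expected time. Both statements hold for every noise tensor of operator norm $O(\sqrt N)$, and both exponents are optimal.*

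Thus, for even $k$, the conditions on the initial state in [BGJ20] can be dropped. For odd $k$ they cannot. Let $E_p$ be the limiting ground state energy of the spherical pure $p$-spin model, so that $E_2=\sqrt2$, and put
$$m_c=\Big(\frac{E_{k-1}}{\sqrt k\,\lambda}\Big)^{\frac1{k-1}}.$$

**Theorem 1.2 (Informal).** *Let $k$ be odd and $\lambda\le N^{k-1-\varepsilon}$. At every temperature, all starts of correlation $(1+\varepsilon)m_c$ recover in constant time, and some start of correlation $(1-\varepsilon)m_c$ does not. At high temperature, this start is trapped for stretched exponential time if $\lambda\le N^{(k-2)/2-\varepsilon}$. At low temperature, the worst-case recovery time is $\exp(\Theta(Nr))$, and a start of correlation $\Theta(r)$ needs this long.*

So the cubic model needs $\lambda\approx N^2$ for fast recovery from every start at low temperature, while the quartic model needs only $\lambda\approx N$. Our last result shows that the window (1) reflects a real obstruction.

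**Theorem 1.3 (Informal).** *Let $k$ be odd, let $\lambda$ lie in the window (1), and put $\alpha_N=\lambda^kN^{-(k-1)^2/4}=o(1)$. Consider starts with exactly the same correlation as $\widehat u_H$ and within distance $\alpha\sqrt N$ of it. If $\alpha\ll\alpha_N$, all of them recover in constant time. If $\alpha\gg\alpha_N$, some do not, and at high temperature they are trapped for stretched exponential time.*

At $\lambda\asymp\lambda_{\rm ALG}$ we have $\alpha_N\asymp N^{-1/4}$. The tolerance $N^{-1/4-\vartheta}$, for any $\vartheta>0$, proved in [DS26b, §6.2] therefore has the optimal exponent.

**Remark 1.4.** Our bad starts depend on $u$ and $G$, so they do not settle the cold start conjecture of [BGJ20]. For odd $k$ at intermediate temperatures, we prove failure only over bounded times. We do not know the correct power of the logarithm for even $k$.

### Organization

Section 2 outlines the proofs and Section 3 sets up our tools. Section 4 treats even $k$. Section 5 constructs the low temperature traps for odd $k$. Section 6 proves the rest of Theorem 1.2, and Theorem 1.3.

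## 2 Proof Sketch

### 2.1 Why Parity Matters

Near the equator, describe a point by its correlation $m$ and its projection $y$ onto the equator. The drift of $m$ is roughly
$$\beta\big(k\lambda m^{k-1}+h(y)\big)-m/2,$$
where $h(y)$ is the force of the disorder along $u$. A start chosen with knowledge of $G$ can make $h$ negative and of order one. (That such a force can also help was noted in [BGJ20, Remark 2.13].)

For odd $k$, the drift then has a *stable* zero at $m\approx-(|h|/k\lambda)^{1/(k-1)}$. A start with small positive correlation is pushed across the equator and held there. If $h$ persists, as it does at a deep local maximum, the process is trapped. If $h$ relaxes to zero, the process returns to the equator with its warm start erased.

For even $k$ and $|h|\gg\delta$, the only zero is *unstable*. A force that pushes the process away from $u$ sends it to $-u$, which is equally good.

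### 2.2 Even Order

Two scenarios must be excluded. First, the process might balance on the moving unstable zero. We show that the Brownian forcings for which this happens form a very thin set. Second, the force might carry the process to the equator and then switch off. We show that the force is close to a polynomial in time of degree $O(\log N)$, which cannot switch off quickly.

### 2.3 Odd Order

The difficulty is to show that $h$ does not overshoot while it relaxes, since a positive value of order $\delta$ would release the process. The feedback of $m$ on $h$ is initially much larger than $\delta$. At high temperature we prove that $h$, being a random polynomial of degree at least two, forgets perturbations strictly faster than $m$ decays. The feedback therefore stays proportional to the current size of the trap.

## 3 Notation and Preliminaries

Throughout, $N$ is large and $N^{1/D}\le\lambda\le N^D$ for a fixed $D\ge1$. Constants $c,C>0$ may depend on all fixed parameters unless we say otherwise, and $\varepsilon\in(0,1)$ is fixed. The operators $\nabla,\Delta$ are intrinsic to the sphere in question. We write $\mathbf P_x,\mathbf E_x$ for the dynamics started at $x$ with $G$ fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

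Let $\tau_{\rm rec}$ be the first time the correlation is at least $1-\lambda^{-1/2}$. Let $\tau_{1/2}\le\tau_{\rm rec}$ be the first time $|m|\ge1/2$.

A symmetric tensor $G$ is *$K$-bounded* if $|G(v_1,\dots,v_k)|\le K\sqrt N$ for all unit vectors $v_i$. By a net argument, the Gaussian tensors below are $K(k)$-bounded w.h.p., and we work on this event. We often use that a continuous martingale started at zero, with quadratic variation at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2e^{-t^2/2\sigma^2}$.

### 3.1 Cylindrical Coordinates

Let $\mathcal E=\mathcal S_N\cap u^\perp$, with distance $d(y,y')=N^{-1/2}\|y-y'\|$. Away from the poles, which the dynamics does not hit, write
$$x=\sqrt N\tanh(z)\,u+\operatorname{sech}(z)\,y,\qquad z\in\mathbb R,\ y\in\mathcal E.$$
The metric of $\mathcal S_N$ becomes $\operatorname{sech}^2(z)\,(N\,dz^2+dy^2)$. Change time by $ds=\cosh^2(z)\,dt$. Then $t\le s$, and $s\le3t$ as long as $|z|\le1$. In the new time, $y_s$ is a Brownian motion on $\mathcal E$ with drift $\beta\nabla_yH_0(z_s,y_s)$, and
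$$dz=\Big[S(z)-\tfrac{N-3}{2N}\tanh z+\beta g(z,y)\Big]ds+\frac{dB}{\sqrt N}.\tag2$$
Here $B$ is an independent scalar Brownian motion, $g=N^{-1}\partial_zH_0$, and
$$S(z)=\beta k\lambda\tanh^{k-1}(z)\operatorname{sech}^2(z)=\beta k\lambda z^{k-1}\big(1+O(z^2)\big).$$

By $K$-boundedness, $g$ and $N^{-1/2}\nabla_yH_0$ are bounded, and Lipschitz for the distance $|z-z'|+d(y,y')$, with constants depending only on $k,K$. Define
$$V(y)=H_0(0,y),\qquad h(y)=g(0,y)=kN^{-k/2}\langle G,u\otimes y^{\otimes(k-1)}\rangle.$$
For $|z|\le1$, the drift of $z$ is then
$$S(z)+\beta h(y)-z/2+O\big(\beta|z|+|z|^3+|z|/N\big).\tag3$$

For Gaussian $G$, the fields $V$ and $h$ are independent. At overlap $q=\langle y,y'\rangle/N$, their covariances are $Nq^k$ and $kq^{k-1}/N$. Thus $V$ and $Nh/\sqrt k$ are pure $k$-spin and $(k-1)$-spin Hamiltonians in dimension $N-1$, up to a rescaling by $1+O(1/N)$ that affects none of the limits we quote.

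As in [DS26b, §6.4], we drive $y$ by random rotations. Let $R_s$ be Brownian motion on the orthogonal group of $u^\perp$, normalized so that $R_sy$ is Brownian motion on $\mathcal E$. We construct $y_s$ by letting $R_s^\top y_s$ solve the ordinary differential equation whose velocity is $R_s^\top$ times the drift.

Suppose $y,y'$ use the same rotations and have drifts $\beta\nabla W(y_s)+\sqrt Ne_s$ and $\beta\nabla W(y'_s)$, where $\nabla W$ is $C$-Lipschitz. Rotations preserve distance, so Grönwall's inequality gives
$$d(y_s,y'_s)\le e^{C\beta s}\Big(d(y_0,y_0')+\int_0^s\|e_t\|\,dt\Big).\tag4$$
For the process in (2) and $W=V$, we have $\|e_s\|\le C\beta|z_s|$.

### 3.2 Barriers

**Lemma 3.1 (Barrier principle).** *Let $dZ=b_s\,ds+dM$, where $M$ is a continuous martingale with $d\langle M\rangle\le ds/N$. Let $\ell,v,T>0$. There is an event $\mathcal B(\ell,v)$, determined by $M$ and of probability at least $1-2(1+Tv/\ell)e^{-N\ell v/18}$, on which the following holds.*

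*Let $z_-\le z_+$ and $[s_0,s_1]\subseteq[0,T]$. Suppose that $Z_{s_0}\le z_+$, and that during $[s_0,s_1]$ we have $b_s\le-2v$ whenever $Z_s\in[z_-,z_++2\ell]$. Then*
$$Z_s\le\max\{z_-,\ z_+-v(s-s_0)\}+\ell\qquad\text{on }[s_0,s_1].$$
*The same holds for $-Z$.*

*Proof.* Split time into blocks of length $\ell/v$. Let $\mathcal B(\ell,v)$ be the event that, in each block, $M$ stays within $\ell/3$ of its value at the start of the block. It has the stated probability, and it implies $|M_s-M_t|\le\ell+v|s-t|$.

Until $Z$ reaches $z_++2\ell$, the claim follows by integrating from the last time at which $Z\le z_-$, or from $s_0$ if there is none. The resulting bound shows that $Z$ never reaches $z_++2\ell$. ∎

In the original time, $m(X_t)$ has quadratic variation rate at most $1/N$ and drift
$$\mathcal Lm=\beta k\lambda m^{k-1}(1-m^2)-\tfrac{N-1}{2N}m+\beta g,\qquad|g|\le C\sqrt{1-m^2}.\tag5$$

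**Lemma 3.2.** *Fix $m_1>0$. If $x$ has correlation at least $m_1$, then $\mathbf P_x(\tau_{\rm rec}>1/2)\le e^{-cN}$.*

*Proof.* For even $k$, replace $u$ by $-u$ if needed. By (5), $\mathcal Lm\ge c\sqrt\lambda\ge8$ on $[m_1/2,1-\lambda^{-1/2}]$. Apply Lemma 3.1 up to time $\tau_{\rm rec}$, with $\ell=m_1/4$ and $v=4$. ∎

## 4 Recovery from Every Warm Start for Even $k$

**Theorem 4.1 (Warm Start Threshold for Even Order).** *Let $k\ge4$ be even and $\beta,K>0$. For a large constant $C_0$, put*
$$a=\max\big\{(C_0\log^4N/\lambda)^{1/(k-2)},\ N^{-1/2}\big\}.$$

1. *For every $K$-bounded $G$ and every $x$ with $|m(x)|\ge a$, we have $\mathbf P_x(\tau_{\rm rec}>1)\le N^{-D}$.*
2. *For every $K$-bounded $G$, we have $\sup_x\mathbf E_x\tau_{\rm rec}\le e^{CNa^2}$.*
3. *If $G$ is Gaussian and $\lambda\le N^{(k-2)/2-\varepsilon}$, then w.h.p. some $x$ with $|m(x)|\ge c\delta$ satisfies $\mathbf P_x(\tau_{1/2}\le e^{cN\delta^2})\le e^{-cN\delta^2}$.*

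### 4.1 Instability away from the Equator

Since $k$ is even, there is a constant $z_*\in(0,1)$ such that $S'(z)\ge c\lambda z^{k-2}\ge0$ on $[-z_*,z_*]$. On this interval it follows that
$$\frac{S(z)-S(z')}{z-z'}\ge c\lambda\max\{|z|,|z'|\}^{k-2}.\tag6$$
We say that the process *survives* until time $\theta$ if $|z_s|\le z_*$ on $[0,\theta]$. The next lemma is in the spirit of the thin stuck region argument of [JGNKJ17].

**Lemma 4.2.** *There is a constant $\theta_0\in(0,1/2)$ such that the following hold from every start.*

1. *For $1/N\le\theta\le\theta_0$ and $L>0$, the probability of surviving until $\theta$ with $\lambda\int_{1/N}^\theta z_s^{k-2}ds\ge L$ is at most $CN^{3/2}e^{-cL}$.*
2. *For $N^{-1/2}\le b\le z_*$, the probability that $|z|$ exceeds $b$ by time $\theta_0$ is at least $e^{-CNb^2}$.*

*Proof.* On $[0,\theta]$ write $N^{-1/2}B_s=ws+N^{-1/2}\widetilde B_s$, where $\widetilde B$ is a Brownian bridge and $w\sim\mathcal N(0,1/(N\theta))$ is independent of it. Fix $\widetilde B$ and the rotations. The process is then the solution of an ordinary differential equation with parameter $w$.

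Take surviving solutions $(z,y)$ and $(z',y')$ with parameters $w>w'$. Put $\xi=z-z'$ and $d_s=d(y_s,y'_s)$. The Lipschitz bounds and Grönwall's inequality give
$$\dot\xi\ge w-w'+S(z)-S(z')-C(|\xi|+d_s),\qquad d_s\le C\int_0^s|\xi_t|\,dt.$$
Since $\xi_0=0$ and $\dot\xi_0=w-w'>0$, we have $d_s<\xi_s$ for small $s>0$. While this persists, (6) gives
$$\dot\xi\ge w-w'+(c\lambda z^{k-2}-2C)\,\xi.\tag7$$
So $e^{2Cs}\xi_s$ increases, and $d_s\le C\theta_0e^{2C\theta_0}\xi_s\le\xi_s/2$ if $\theta_0$ is small. Hence (7) holds on all of $[0,\theta]$.

Integrating (7) first up to time $1/N$ and then up to $\theta$ yields
$$2z_*\ge\xi_\theta\ge\frac{c(w-w')}N\exp\Big(c\lambda\int_{1/N}^\theta z_s^{k-2}ds\Big).$$
The parameters $w$ that produce the event in part 1 thus form a set of diameter at most $CNe^{-cL}$. The density of $w$ is at most $\sqrt N$, which proves part 1.

For part 2 take $\theta=\theta_0$. Then (7) gives $\xi_\theta\ge c(w-w')$, so the parameters for which $|z|\le b$ throughout form a set of diameter at most $Cb$. Such a set misses $[Cb,\infty)$ or $(-\infty,-Cb]$. Each of these has probability at least $e^{-C'Nb^2}$. ∎

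### 4.2 Polynomial Approximation of the Disorder Drift

We carry the stochastic Taylor expansion of [BGJ20] to logarithmic order. We need no bound on its coefficients beyond the worst-case one.

**Lemma 4.3.** *Let $\bar y$ be Langevin dynamics for $V$ on $\mathcal E$, from any start, and let $J=\lceil\log N\rceil$. There are $\theta\asymp1/\log N$ and a polynomial $p$ of degree at most $J$ such that, with probability at least $1-N^{-2D}$,*
$$\sup_{s\le\theta}|h(\bar y_s)-p(s)|\le CN^{-1/2}.$$

*Proof.* A polynomial $f$ of degree $n$ restricts to a trigonometric polynomial of degree at most $n$ on each great circle. Bernstein's inequality therefore gives $\|\nabla f\|_\infty\le nN^{-1/2}\|f\|_\infty$ and $\|\Delta f\|_\infty\le n^2\|f\|_\infty$.

The generator $\bar{\mathcal L}$ of $\bar y$ raises degrees by at most $k$, and $\|\nabla V\|_\infty\le C\sqrt N$. By induction, $h_j=\bar{\mathcal L}^jh$ satisfies
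$$\|h_j\|_\infty+\sqrt N\|\nabla h_j\|_\infty\le C_1^{j+1}(j!)^2.$$
Put $\theta=1/(eC_1(J+1))$, so that $C_1^j\,j!\,\theta^j\le e^{-j}$ for $j\le J+1$.

Dynkin's formula reads $h_j(\bar y_s)=h_j(\bar y_0)+\int_0^sh_{j+1}(\bar y_t)\,dt+M^j_s$. Since $\theta\log N=O(1)$, with the stated probability we have $\sup_{s\le\theta}|M_s^j|\le CN^{-1/2}C_1^j(j!)^2$ for all $j\le J$. Iterate the formula and take $p(s)=\sum_{j\le J}h_j(\bar y_0)s^j/j!$. The error is at most
$$\frac{\theta^{J+1}}{(J+1)!}\|h_{J+1}\|_\infty+\sum_{j\le J}\frac{\theta^j}{j!}\sup_{s\le\theta}|M^j_s|\le Ce^{-J}+CN^{-1/2}.\qquad∎$$

### 4.3 Proof of Theorem 4.1

*Part 1.* Take $\theta$ and $p$ from Lemma 4.3, where $\bar y_0=y_0$ and $\bar y$ uses the same rotations as $y$. Put $F=S(a)\asymp\lambda a^{k-1}$, so that $F\ge ca\log^4N$. We work on the event of Lemma 4.3 and on $\mathcal B(\ell,v)$, with $\ell=a/(100k)$ and $v=F/100$. The latter fails with probability at most $e^{-c\log^4N}$.

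Choose $L=C\log N$ so that the bound in Lemma 4.2(1) is below $N^{-2D}$. We show that it is impossible to survive until $\theta$ with
$$\lambda\int_{1/N}^\theta z_s^{k-2}\,ds\le L.\tag8$$
Given this, $|z|$ exceeds $z_*$ by time $\theta$ except with probability $3N^{-2D}$, and Lemma 3.2 finishes the proof.

Suppose the process survives and (8) holds. Since $|z|\le a+a^{3-k}z^{k-2}$,
$$\int_0^\theta|z_s|\,ds\le\frac1N+\theta a+\frac{aL}{\lambda a^{k-2}}\le a.$$
By (3), (4) and Lemma 4.3, whenever $|z_s|\le a$ the drift of $z$ equals $S(z_s)+\beta p(s)+o(F)$.

**Case 1: $\max_{[0,\theta]}|\beta p|\le F/8$.** By symmetry assume $z_0\ge a$. The drift is at least $F/2$ on $[a-2\ell,a]$. By Lemma 3.1, $z\ge a-\ell$ on all of $[0,\theta]$.

**Case 2: $\max_{[0,\theta]}|\beta p|>F/8$.** Markov's inequality for polynomials gives $\|p'\|_\infty\le2J^2\|p\|_\infty/\theta$ on $[0,\theta]$. So there is an interval $I$ of length $\theta/(4J^2)\asymp\log^{-3}N$ on which $|\beta p|\ge F/16$. By symmetry assume $p>0$ on $I$.

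For $|z|\le a/4$ we have $|S(z)|\le(1+o(1))F/64$. During $I$, the drift in this range is therefore at least $F/32$. By Lemma 3.1, if $|z|\le a/8$ at some time $s\in I$, then $z>a/8$ from time $s+a/v$ until the end of $I$. Since $a/v=O(\log^{-4}N)$, we have $|z|>a/8$ on at least half of $I$.

In both cases the left side of (8) is at least $c\lambda a^{k-2}\log^{-3}N\ge cC_0\log N$. This exceeds $L$ when $C_0$ is large, a contradiction.

*Part 2.* Apply Lemma 4.2(2) with $b=2a$, and then part 1. Every start recovers by time $2$ with probability at least $e^{-CNa^2}$. Iterate using the Markov property.

*Part 3.* This is a variant of the free energy well argument of [BGJ20]. Let $b=\eta\delta$ for a small constant $\eta$. Choose a smooth $\chi$ with $\chi(m)=m$ on $[-2b,2b]$, $|\chi|\le3b$ and $|\chi'|\le1$. The dynamics for $\widetilde H=H_0+N\lambda\chi(m)^k$ agrees with that for $H$ until $|m|$ reaches $2b$.

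Let $\widetilde\mu\propto e^{2\beta\widetilde H}$ and $\mu_0\propto e^{2\beta H_0}$. Since $\lambda b^k=\eta^{k-2}b^2$, their densities are within a factor $e^{Nb^2/100}$ of each other. By isotropy $\mathbb E\mu_0$ is uniform, so w.h.p. $\mu_0(|m|\ge b)\le e^{-Nb^2/3}$.

Under $\widetilde H$ the drift of $m$ is bounded, so $m$ moves by $b$ within time $cb$ with probability at most $2e^{-cNb}$. By stationarity and a union bound, the process started from $\widetilde\mu$ reaches $|m|\ge2b$ by time $e^{Nb^2/10}$ with probability at most $e^{-Nb^2/5}$.

In the coordinates $(z,y)$, the density $\rho$ of $\mu_0$ is proportional to $e^{2\beta H_0}\operatorname{sech}^{N-1}z$. Thus $\partial_z^2\log\rho\ge-CN$, and for any $b'>0$,
$$\rho(z-2b',y)+\rho(z+2b',y)\ge2e^{-2CNb'^2}\rho(z,y).$$
Integrating over $|z|<b'$ gives $\mu_0(|z|\ge b')\ge\frac12e^{-2CNb'^2}$. If $b'$ is a small multiple of $b$, then $\widetilde\mu(|z|\ge b')\ge e^{-Nb^2/10}$. Some point of this set therefore has escape probability at most $e^{-Nb^2/10}$. ∎

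## 5 Low Temperature Traps for Odd $k$

From now on, $k$ is odd and $G$ is Gaussian.

**Theorem 5.1 (Worst-Case Recovery Time for Odd Order).** *The following hold w.h.p.*

1. *For every fixed $\beta>0$, we have $\sup_x\mathbf E_x\tau_{\rm rec}\le Ce^{CNr}$.*
2. *If $\beta\ge\beta_+(k)$ and $\lambda\le N^{k-1-\varepsilon}$, then some $x$ with $m(x)\asymp r$ satisfies $\mathbf P_x(\tau_{1/2}\le e^{cNr})\le e^{-cNr}$.*

### 5.1 A Well with a Negative Disorder Drift

We use two results on the pure $k$-spin model in dimension $n$. Fix $E$ slightly above $E_\infty=2\sqrt{(k-1)/k}$, and let $\mathsf N$ count the critical points with energy at least $nE$. Then $\mathbb E\mathsf N\ge e^{cn}$ [ABČ13], and $\mathsf N/\mathbb E\mathsf N\to1$ in probability [Sub17].

**Lemma 5.2.** *There are $\gamma,\eta>0$, depending only on $k$, such that w.h.p. $V$ has a critical point $\sigma$ with $\nabla^2V(\sigma)\preceq-\gamma I$ and $h(\sigma)\le-\eta$.*

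*Proof.* At a point conditioned to be critical with energy $ne\ge nE$, the Hessian is $(\sqrt{k(k-1)}+o(1))(\mathsf M-tI)$ [ABČ13]. Here $\mathsf M$ is a GOE matrix with limiting spectrum $[-2,2]$, and $t=(2+o(1))e/E_\infty\ge2+2\kappa$ for a constant $\kappa>0$. The Kac–Rice formula weights $\mathsf M$ by $|\det(\mathsf M-tI)|$.

Put $\Phi=\sum_i\log\max\{|t-\lambda_i(\mathsf M)|,\kappa\}$. This is an $O(1)$-Lipschitz function of the underlying standard Gaussians, so $\mathbb Ee^{2\Phi}\le C(\mathbb Ee^\Phi)^2$. The weight is at most $e^\Phi$, with equality on the event $\mathcal A=\{\lambda_{\max}(\mathsf M)\le2+\kappa\}$, which holds w.h.p.

By Cauchy–Schwarz, $\mathcal A^c$ carries an $o(1)$ fraction of the weight, uniformly in $t$. Markov's inequality and the two quoted results now give, w.h.p., $e^{cN}$ critical points with Hessian at most $-\gamma I$.

The third derivatives of $V$ are $O(N^{-1/2})$, so each of these points is at distance at least $c\sqrt N$ from every other critical point. Since $V$ is odd, their antipodes are local minima. Their pairwise overlaps thus satisfy $|q|\le1-c$. As $h$ is independent of $V$, its increments between them have variance at least $c/N$. Sudakov's minoration and Gaussian concentration show that the minimum of $h$ over these points is at most $-\eta$ w.h.p. ∎

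### 5.2 Proof of Theorem 5.1

*Part 1.* For large $C_1$, (5) gives $\mathcal Lm\ge1/8$ whenever $|m|\ge C_1r$ and $m\le1-\lambda^{-1/2}$. For $m\ge-1/2$ this holds because the signal term dominates. For $m\le-1/2$ it follows from $\mathcal Lm\ge c\lambda(1-m^2)-C\sqrt{1-m^2}+1/6$. On $|m|\le C_1r$ we have $\mathcal Lm\ge-C$.

Define $\psi$ by $\psi'(m)=\exp\big(C_2N\min\{(m+C_1r)_+,\,2C_1r\}\big)$. For large $C_2$,
$$\mathcal L\psi(m)=\psi'\,\mathcal Lm+\frac{1-m^2}{2N}\psi''\ge\frac18$$
before $\tau_{\rm rec}$. Itô's formula applies because $\psi'$ is Lipschitz. It yields $\mathbf E_x\tau_{\rm rec}\le16\|\psi'\|_\infty\le Ce^{CNr}$.

*Part 2.* Let $\varphi(y)=1-\langle y,\sigma\rangle/N$. By Lemma 5.2 and Taylor expansion, there is $\varphi_0=\varphi_0(k)>0$ such that on $\{\varphi\le3\varphi_0\}$,
$$\langle\nabla V,\nabla\varphi\rangle\le-\gamma\varphi/2,\qquad h\le-\eta/2.$$
Take $c_1$ small and $C_1$ large. Start at $(z_0,y_0)=(c_1r,\sigma)$, and consider the box
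$$\varphi\le3\varphi_0,\qquad-(C_1+2c_1)r\le z\le3c_1r.$$
For $\beta\ge\beta_+=8/(\gamma\varphi_0)$, three drift bounds hold in this box.

- Where $\varphi\ge\varphi_0$, the drift of $\varphi$ is at most $\frac12-\beta\gamma\varphi_0/2+o(1)\le-2$.
- Where $z\ge c_1r$, the drift of $z$ is at most $\beta k(3c_1)^{k-1}-\beta\eta/2+o(1)\le-\beta\eta/4$.
- Where $z\le-C_1r$, the drift of $z$ is at least $\beta\eta/4$, because $k-1$ is even.

Apply Lemma 3.1 to $\varphi$ with $(\ell,v)=(\varphi_0,1)$, and to $z$ with $(\ell,v)=(c_1r,\beta\eta/8)$. Since $Nr\ge N^c$, the process stays in the box until time $e^{cNr}$ except with probability $e^{-cNr}$. ∎

**Remark 5.3.** The same estimates show that $\nabla H$ points inward on the boundary of $\{\varphi\le3\varphi_0,\ -C_1r\le z\le-c_1r\}$. So $H$ has a local maximum with $m\asymp-r$. For odd $k$, the familiar band $|m|\lesssim\delta$ of spurious maxima is therefore not valid on the negative side of the equator.

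## 6 The Sharp Warm Start Threshold for Odd $k$

The two theorems of this section are proved in Section 6.4.

**Theorem 6.1 (Sharp Critical Correlation).** *Fix $\beta,T>0$ and let $\lambda\le N^{k-1-\varepsilon}$. The following hold w.h.p.*

1. *Every $x$ with $m(x)\ge(1+\varepsilon)m_c$ satisfies $\mathbf P_x(\tau_{\rm rec}>1)=o(1)$.*
2. *Some $x$ with $m(x)=(1-\varepsilon)m_c$ satisfies $\mathbf P_x(\tau_{1/2}\le T)=o(1)$. If $\beta\le\beta_-(k)$ and $\lambda\le N^{(k-2)/2-\varepsilon}$, this holds with $T=\exp(N^c)$.*

**Theorem 6.2 (Stability Radius of the Average Gradient).** *Fix $\beta,T>0$ and let $C\lambda_{\rm ALG}\le\lambda\ll\lambda_{\rm ALG}N^{1/(4k)}$, with $C$ large. For $\alpha=o(1)$, let $\mathcal U_\alpha$ be the set of $x\in\mathcal S_N$ with $m(x)=m(\widehat u_H)$ and $\|x-\widehat u_H\|\le\alpha\sqrt N$. The following hold w.h.p.*

1. *If $\alpha\ll\alpha_N$, every $x\in\mathcal U_\alpha$ satisfies $\mathbf P_x(\tau_{\rm rec}>1)=o(1)$.*
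2. *If $\alpha\gg\alpha_N$, some $x\in\mathcal U_\alpha$ satisfies $\mathbf P_x(\tau_{1/2}\le T)=o(1)$. If $\beta\le\beta_-(k)$, this holds with $T=\exp(N^c)$.*

Both lower bounds come from one criterion. Call a random $y_0\in\mathcal E$ *admissible* if there is a field $V'$ with the law of $V$, independent of $(y_0,h)$, such that $\|\nabla(V-V')\|_\infty\le C$ w.h.p.

**Proposition 6.3 (Trapping Criterion).** *Start at $(z_0,y_0)$ with $y_0$ admissible. Suppose that w.h.p.*
$$h_0:=-h(y_0)=k\lambda a^{k-1},\qquad a\gg\delta,\qquad Nah_0\ge N^\varepsilon,\qquad0\le z_0\le(1-\varepsilon)a.$$
*Then w.h.p. $|m(X_t)|\le3a$ for all $t\le T$, in each of two cases:*

1. *$\beta$ and $T$ are arbitrary constants;*
2. *$\beta\le\beta_-(k)$, $N\delta^2\ge N^\varepsilon$ and $T=\exp(N^c)$.*

Since $h$ is bounded, $a\le Cr$. Let $\bar y$ be Langevin dynamics for $V'$, started at $y_0$ and driven by the same rotations as $y$. Put
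$$q_s=\langle\bar y_s,y_0\rangle/N,\qquad\omega=N^{-1/2+\varepsilon/4},\qquad T_N=\exp(N^{\varepsilon/8}).$$

Several bounds below are proved at a fixed time, with error $O(\omega)$ and failure probability at most $\exp(-N^{\varepsilon/4})$ on a good event for the disorder. They extend to all $s\le T_N$ by a union bound over a grid of mesh $1/N$. Indeed, the quantities involved have bounded drift and quadratic variation rate $O(1/N)$, so they move by $o(\omega)$ between grid points. We use this extension without further comment.

### 6.1 The Disorder Drift along the Equatorial Trajectory

Let $\Pi$ be an orthogonal projection. Let $f$ be a centered Gaussian polynomial, homogeneous of degree $k-1$, with
$$\mathbb Ef(y)f(y')=\frac kN\Big(\frac{\langle\Pi y,\Pi y'\rangle}N\Big)^{k-1}.\tag9$$
The field $h$ is an example.

**Lemma 6.4.** *Fix a family of $e^{O(N\log N)}$ probability measures $\nu$ on $\mathcal E$, with means $b_\nu$ and covariances at most $2I$. Then w.h.p. all of them satisfy $|\nu(f)-f(b_\nu)|\le C\sqrt{\log N/N}$.*

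*Proof.* Let $y,y'\sim\nu$ be independent, and put $\varrho=\|\Pi b_\nu\|^2/N$. Both $\langle\Pi y,\Pi y'\rangle/N$ and $\langle\Pi y,\Pi b_\nu\rangle/N$ lie in $[-1,1]$ and have mean $\varrho$ and variance $O(1/N)$. Their $(k-1)$-th moments are therefore $\varrho^{k-1}+O(1/N)$. By (9), the centered Gaussian $\nu(f)-f(b_\nu)$ has variance $O(N^{-2})$. Take a union bound. ∎

**Lemma 6.5.** *For admissible $y_0$ and any fixed $\beta$, w.h.p. $h(\bar y_s)=q_s^{k-1}h(y_0)+O(\omega)$ for all $s\le T_N$.*

*Proof.* Given $(y_0,h)$, the law of $\bar y_s$ is invariant under rotations fixing $y_0$. Given also $q_s=q$, it is therefore uniform on $\{y:\langle y,y_0\rangle=Nq\}$. This measure has mean $qy_0$ and covariance at most $2I$.

Apply Lemma 6.4 on a net of mesh $1/N$ in $(y_0,\arccos q)$. It shows that the mean of $h$ under this measure is $q^{k-1}h(y_0)+O(\omega)$, simultaneously for all $y_0$ and $q$. Since $h$ is $CN^{-1/2}$-Lipschitz, concentration on the sphere completes the proof. ∎

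At general temperatures we use the Cugliandolo–Kurchan equations. These were proved for a soft spherical constraint in [BDG06], analyzed in the hard constraint limit in [DGM07], and transferred to the dynamics on the sphere in [Sel24, §4.2]. For a start independent of the disorder, they show that $q_s$ converges in probability to $\mathsf C(s,0)$, where $\mathsf C(0,0)=1$ and
$$\partial_s\mathsf C(s,0)=-\mu(s)\mathsf C(s,0)+\beta^2k(k-1)\int_0^s\mathsf R(s,t)\,\mathsf C(s,t)^{k-2}\,\mathsf C(t,0)\,dt.$$
Here $\mu$ is continuous, and $\mathsf C,\mathsf R\ge0$ by [DGM07, Proposition 1.1]. Hence $\mathsf C(s,0)\ge\exp(-\int_0^s\mu)$. Since $q$ has bounded drift and a vanishing martingale part, the convergence is uniform on bounded intervals. So for each fixed $T$ there is $q_*>0$ such that w.h.p.
$$q_s\ge q_*\quad\text{for all }s\le3T.\tag{10}$$

### 6.2 Loss of Memory at High Temperature

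In this subsection $\beta\le\beta_-(k)$, and constants do not depend on $\beta$. Let $\Pi$ project onto $u^\perp$ or onto a hyperplane in $u^\perp$. Extend $V'$ homogeneously and put $W(y)=V'(\Pi y)$. Let $P_s$ be the Langevin semigroup of $W$ on $\mathcal E$, and let $f$ be as in (9), independent of $W$.

The point of the next lemma is that the rate $0.54$ exceeds the rate $\frac12+O(\beta)$ at which linear observables decay.

**Lemma 6.6.** *W.h.p. over $(W,f)$, the following holds. Let $y$ be a Brownian motion on $\mathcal E$, from any start, with drift $\beta\nabla W(y_s)+\sqrt Ne_s$, where $e$ is adapted and $\|e_s\|\le C$. Then w.h.p., for all $s\le T_N$,*
$$|f(y_s)-P_sf(y_0)|\le C\int_0^se^{-0.54(s-t)}\|e_t\|\,dt+C\omega.$$

*Proof.* We first bound the mean $\bar b$ of the Gibbs measure $\mu_W\propto e^{2\beta W}$. Let $Z$ be the uniform average of $e^{2\beta W}$, and put $\varrho=\langle\Pi y,\Pi y'\rangle/N$. Jensen's inequality gives $\mathbb EZ\ge ce^{2\beta^2N}$. For small $\beta$,
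$$\mathbb E\big[Z^2\mu_W^{\otimes2}(e^{N\varrho^2/8})\big]\le e^{4\beta^2N}\,\mathbb E_{\rm unif}\,e^{(4\beta^2+1/8)N\varrho^2}\le C(\mathbb EZ)^2.$$
The function $\log Z$ is $2\beta\sqrt N$-Lipschitz in the disorder. So the Paley–Zygmund inequality and Gaussian concentration give $Z\ge e^{-N^{0.55}}\mathbb EZ$ w.h.p. Markov's inequality then gives $\mu_W^{\otimes2}(e^{N\varrho^2/8})\le e^{3N^{0.55}}$ w.h.p. By reflection symmetry $\bar b=\Pi\bar b$, so Jensen's inequality yields
$$\|\bar b\|^2/N=\mu_W^{\otimes2}(\varrho)\le N^{-0.2}.$$

Next, $\mathcal E$ has Ricci curvature $1-o(1)$ and $\|\nabla^2W\|\le C$. For small $\beta$, the Bakry–Émery criterion [BGL14] gives $\|\nabla P_s\phi\|_\infty\le e^{-0.49s}\|\nabla\phi\|_\infty$ for smooth $\phi$. It follows that $P_s(y,\cdot)$ has covariance at most $2I$, and that its mean $b_s(y)$ is $Ce^{-0.49s}$-Lipschitz in $y$.

The $\mu_W$-average of $b_s$ is $\bar b$. Hence $\|b_s(y)\|\le Ce^{-0.05s}\sqrt N$ for all $y$ and all $s\le2\log N$. Since $f$ is homogeneous of degree at least two, it is $Ce^{-0.05s}N^{-1/2}$-Lipschitz on the ball of that radius. Applying Lemma 6.4 on a net in $(s,y)$, we obtain w.h.p., for all $s\le2\log N$ and all $y,y'$,
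$$|P_sf(y)-P_sf(y')|\le Ce^{-0.54s}d(y,y')+C\sqrt{\log N/N}.\tag{11}$$

Finally, fix $s$ and consider $U_t=P_{s-t}f(y_t)$. Up to time $(s-2\log N)_+$, Itô's formula shows that $U$ has total drift $O(N^{-0.98})$ and quadratic variation $O(1/N)$.

Split the remaining time into $O(\log N)$ intervals $[t,t']$ of length at most one. On each, let $\widehat y$ be the unperturbed dynamics started from $y_t$ with the same rotations. Then
$$U_{t'}-U_t=\big[P_{s-t'}f(y_{t'})-P_{s-t'}f(\widehat y_{t'})\big]+\big[P_{s-t'}f(\widehat y_{t'})-P_{s-t}f(y_t)\big].$$
The first bracket is bounded by (4) and (11). The second is a martingale increment with quadratic variation $O(1/N)$, so it is at most $\omega/\log N$ with the required probability. Summing over the intervals proves the lemma. ∎

**Lemma 6.7.** *For admissible $y_0$, w.h.p. there is a positive Lipschitz function $Q$ on $[0,T_N]$ with $Q_0=1$, $|q_s|=Q_s+O(\omega)$, and*
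$$-(\tfrac12+C\beta)\,Q\le\dot Q\le0\quad\text{almost everywhere}.$$

*Proof.* Condition on $y_0$, and let $\Pi$ project onto $\{u,y_0\}^\perp$. Write $y=qy_0+\Pi y$ and expand in $q$:
$$V'(y)=W(y)+Nq\,f(y)+(\text{terms of degree at least two in }q).$$
Here $f$ satisfies (9) and is independent of $W$. By $K$-boundedness,
$$\|\nabla(V'-W)\|\le C\sqrt N(|q|+|f|),\qquad\langle\nabla V',\nabla q\rangle=f+O(|q|).$$

Given $W$, the variable $P_sf(y_0)$ is a centered Gaussian of variance at most $k/N$, so it is $O(\omega)$. Apply Lemma 6.6 to $\bar y$, with $\|e_t\|\le C\beta(|q_t|+|f(\bar y_t)|)$. For small $\beta$, Grönwall's inequality absorbs the second term and gives
$$|f(\bar y_s)|\le C\int_0^se^{-0.53(s-t)}|q_t|\,dt+C\omega.$$

Now $dq=[-q/2+\beta f(\bar y_s)+O(\beta|q|)]\,ds+dM$, with $d\langle M\rangle\le ds/N$. The process $n_s=\int_0^se^{-(s-t)/2}dM_t$ is $O(\omega)$. The difference $\widetilde q=q-n$ is continuously differentiable. With $Q=\max\{|\widetilde q|,\omega\}$, it satisfies
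$$\big|\tfrac d{ds}\widetilde q_s+\tfrac12\widetilde q_s\big|\le C\beta(Q_s+I_s),\qquad I_s=\int_0^se^{-0.53(s-t)}Q_t\,dt.$$
As long as $I_s\le100Q_s$, this gives the claimed bounds on $\dot Q$. For small $\beta$, these imply $Q_t\le e^{0.51(s-t)}Q_s$ for $t\le s$, and hence $I_s\le50Q_s$. So the condition $I_s\le100Q_s$ never fails. ∎

### 6.3 Proof of Proposition 6.3

*Case 1.* The hypotheses give $h_0\gg a$ and $h_0\gg\omega$. Consider times $s\le3T$ before $|z|$ reaches $3a$. By (4), $d(y_s,\bar y_s)\le C(a+N^{-1/2})=o(h_0)$. By (3) and Lemma 6.5, the drift of $z$ is
$$\beta h_0\big[(z/a)^{k-1}-q_s^{k-1}+o(1)\big].$$
Let $\ell=\eta a$ and $v=\eta h_0$, with $\eta$ small in terms of $\beta,\varepsilon,q_*$. The event $\mathcal B(\ell,v)$ holds w.h.p. because $Nah_0\ge N^\varepsilon$. We apply Lemma 3.1 three times.

- Up to time $s_1=2a/v=o(1)$ we have $q_s=1-o(1)$. The drift is then at most $-2v$ whenever $|z|\le(1-\varepsilon/2)a$. Hence $z\le a$ on $[0,s_1]$, and $z_{s_1}\le0$.
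- By (10), the drift is at most $-2v$ on $[0,2\ell]$. Hence $z\le\ell$ after time $s_1$.
- Since $k-1$ is even, the drift is at least $2v$ on $[-2a-2\ell,-2a]$. Hence $z\ge-2a-\ell$.

Thus $|z|$ does not reach $3a$ by time $s=3T$.

*Case 2.* Now $\omega\ll\delta$. Put $A_s=aQ_s$. Apply Lemma 6.6, with $W=V'$ and $f=h$, to both $y$ and $\bar y$. For $y$ we have $\|e_s\|\le C\beta(|z_s|+N^{-1/2})$, and for $\bar y$ we have $e_s=0$. Together with Lemmas 6.5 and 6.7, this gives
$$h(y_s)=-k\lambda A_s^{k-1}+O\Big(\int_0^se^{-0.54(s-t)}|z_t|\,dt+\omega\Big).$$

Consider times before $|z|$ first reaches $2A+3\delta$. Since $A_t\le e^{0.51(s-t)}A_s$, the integral is $O(A_s+\delta)$. By (3), the drift of $z$ is
$$\beta k\lambda\big(z^{k-1}-A^{k-1}\big)-z/2+O\big(\beta(A+\delta)\big),\tag{12}$$
with a constant independent of $\beta$. Because $\lambda\delta^{k-2}=1$, for each $C$ there is $C'$ such that
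$$CA\le k\lambda A^{k-1}+C'\delta.\tag{13}$$
We work on $\mathcal B(\delta/2,\delta/8)$, which holds up to time $T_N$ w.h.p.

For the upper barrier, let $z\in[\delta,2\delta]$. By (12) and (13), the drift is at most $-\delta/2+C\beta\delta\le-\delta/4$. Case 1 shows that $z\le a\le2A$ on $[0,s_1]$ and that $z_{s_1}\le0$. Hence $z\le3\delta/2$ after time $s_1$.

For the lower barrier, let $Z=z+2A$ and suppose $Z\in[-2\delta,-\delta]$. Then $z^{k-1}\ge2A^{k-1}$. Lemma 6.7 gives $-z/2+2\dot A\ge\delta/2-C\beta A$. By (12) and (13), the drift of $Z$ is at least $\delta/2-C\beta\delta\ge\delta/4$. Since $Z_0\ge0$, we get $z\ge-2A-3\delta/2$.

Thus $|z|$ does not reach $2A+3\delta\le3a$ before time $T_N$. ∎

### 6.4 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* Since $Nh/\sqrt k$ is a pure $(k-1)$-spin Hamiltonian, w.h.p. [ABČ13]
$$\min_{\mathcal E}h=-\sqrt kE_{k-1}+o(1)=-(1+o(1))\,k\lambda m_c^{k-1}.$$

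For part 1, use (5) and $g=h+O(|z|)$. There is a constant $v\in(0,1/2)$ such that $\mathcal Lm\ge2v$ on $[(1+\varepsilon/2)m_c,1/2]$. By Lemma 3.1 with $\ell=\varepsilon m_c/4$, w.h.p. $m\ge v/4$ at time $1/2$. Lemma 3.2 then applies.

For part 2, let $y_0$ minimize $h$. It is admissible with $V'=V$. We have $a=(1+o(1))m_c\gg\delta$ and $Nah_0\asymp Nr\ge N^c$. Apply Proposition 6.3 with $\tanh z_0=(1-\varepsilon)m_c$ and a smaller value of $\varepsilon$. ∎

*Proof of Theorem 6.2.* We use three facts from [DS26b, §4.1 and §6.3].

- Up to a positive factor, $\widehat u_H$ is the uniform average of $xH(x)$.
- W.h.p. $m_0:=m(\widehat u_H)\asymp\lambda N^{-(k-1)/4}$. Hence $\lambda m_0^{k-1}\asymp\alpha_N$, and $\lambda m_0^{k-2}$ exceeds a large constant.
- For odd $k$, the linear spherical harmonic of a pure $k$-spin Hamiltonian is independent of the remainder. Its coefficient vector is Gaussian with entries of variance $\Theta(N^{-(k-1)/2})$, so it has norm $O(1)$ w.h.p.

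Let $(z_0,y_H)$ be the coordinates of $\widehat u_H$. Split $H_0$ into independent parts according to their degree in $\langle u,x\rangle$. The parts of degree zero and one are equivalent to $V$ and $h$, respectively. By reflection in $u^\perp$, the parts of odd degree contribute nothing to $y_H$. The part of degree zero contributes only through the linear harmonic of $V$.

Thus $y_H$ is independent of $h$. Resampling the linear harmonic of $V$ gives a field $V'$ independent of $(y_H,h)$, so every point determined by $(y_H,h)$ is admissible.

For part 2, w.h.p. $|h(y_H)|\le\omega\ll\alpha$ and $\sqrt N\|\nabla h(y_H)\|\asymp1$. Obtain $y_0$ by moving from $y_H$ through angle $\alpha$ along the great circle in direction $-\nabla h(y_H)$. Then $(z_0,y_0)\in\mathcal U_\alpha$, and Taylor expansion gives $-h(y_0)\asymp\alpha$. Hence
$$a\asymp(\alpha/\lambda)^{1/(k-1)}\gg m_0\gtrsim\delta.$$
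In the window (1) we also have $Nah_0\ge N\delta^2\ge N^c$. Proposition 6.3 applies.

For part 1, start $\bar y$ at $y_H$. By Lemma 6.5 and (4), every start in $\mathcal U_\alpha$ satisfies
$$|h(y_s)|\le C\Big(\alpha+\omega+\max_{t\le s}|z_t|\Big)\qquad\text{for }s\le1.$$
Let $b=2^jz_0$ be below a small constant. Consider the process from its first visit to $b$ until it leaves $[b/2,2b]$. Inductively, $|z|$ has not yet exceeded $2b$, so the drift is at least
$$c\lambda b^{k-1}-C(\alpha+\omega+b)\ge\tfrac c2\lambda b^{k-1}.$$
By Lemma 3.1 with $\ell=b/4$, the process reaches $2b$ within time $C/(\lambda b^{k-2})$, except with probability $\exp(-N^c)$. These times sum to at most $C/(\lambda m_0^{k-2})\le1/2$. Lemma 3.2 completes the proof. ∎

## References

[ABČ13] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.

[BDG06] G. Ben Arous, A. Dembo, A. Guionnet. Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields*, 2006.

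[BGJ20] G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020. arXiv:1808.00921.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BMMN19] G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.*, 2019.

[DGM07] A. Dembo, A. Guionnet, C. Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. *J. Stat. Phys.*, 2007.

[DS26a] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705.

[DS26b] A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206.

[HSS15] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

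[JGNKJ17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[Kho26] M. Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[RBBC19] V. Ros, G. Ben Arous, G. Biroli, C. Cammarota. Complex energy landscapes in spiked-tensor and simple glassy models. *Phys. Rev. X*, 2019.

[RM14] E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[Sel24] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024. arXiv:2305.07956.

[Sub17] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.

[WDL26] S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
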